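# Sharp Identifiability Thresholds for Sparse and Piecewise Constant Loadings in Space-Factor-Guided Functional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Space-factor-guided functional principal component analysis (SF-FPCA) writes the loadings of $p$ curves on $q$ uncorrelated factor processes as a smooth part $M\eta$ plus a non-smooth part $B$. The existing identifiability theorem requires $2qs\le p-m$, where $s$ bounds the number of nonzero entries in a column of $B$ and $m$ is the least number such that any $m$ rows of $M$ have full column rank. We determine how far this can be relaxed, assuming full-rank loadings, untied variances and errors that are uncorrelated over time. The answer depends on the largest number $d$ of factors with proportional covariance functions. For $d=1$, the necessary and sufficient condition is $2s\le p-m$, whatever the number of factors. For $d\ge2$ and every basis matrix with at least $d$ columns and $p\ge7(m-1)$, it is $\lfloor\kappa_ds\rfloor\le p-m$, where $\kappa_d=\max\{d,(d+3)/2\}$. Without this restriction on $p$, the condition $(d+1)s\le p-m$ suffices and is sharp for some basis matrices. Almost every $B$ is identified when $s\le p-m-d$. We also treat piecewise constant $B$ with no sparsity. For $\tau\ge2$ analytic basis functions that include the constant, almost all locations and a fixed reference piece, the model with at most $G$ unknown pieces, $2\le G<p$, is identifiable exactly when $p\ge\tau+2G-2$.

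*Key words and phrases:* Identifiability; functional factor model; sparse loadings; piecewise constant loadings; spatial basis.

## 1 Introduction

Curves recorded at many regions of interest (ROIs) in the brain are correlated, and the correlation may vary smoothly within anatomical regions while jumping between them. Wen, Li, Kong and Lin (2025) introduced SF-FPCA for such data. The model splits the factor loadings into a smooth function of location and a matrix $B$ that carries the jumps, and groups of ROIs are read from the rows of $B$. This interpretation requires the split to be unique.

Their Theorem 1 proves uniqueness when each column of $B$ has at most $\lfloor(p-m)/(2q)\rfloor$ nonzero entries. The result leaves two difficulties. First, the allowance falls with the number of factors, and the theorem does not say whether it must. Second, a piecewise constant matrix need not be sparse. The matrix fitted in that paper to the Alzheimer's Disease Neuroimaging Initiative (ADNI) data violates the condition, as Section 4 shows.

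Earlier work bears on these questions in three ways. The proof of Wen et al. (2025) follows Wang et al. (2017) and Bing et al. (2024) in locating $m$ rows on which two competing sparse matrices both vanish. This is a form of the unique decoding argument for sparse errors (Donoho and Elad, 2003; Candès and Tao, 2005). A second line of work identifies loadings from temporal or spatial dependence: uncorrelated sources with non-proportional covariance functions can be separated by second moments (Tong et al., 1991; Belouchrani et al., 1997; Bachoc et al., 2020). Functional factor models have also been identified asymptotically (Wen and Lin, 2022) or through pure variables (Mishra et al., 2026), without a smooth component in the loadings. A third line studies recovery from a union of subspaces. Lu and Do (2008) and Blumensath and Davies (2009) give dimension counts for generic measurement matrices, and Davies and Eldar (2012) quantify the gain from the rank of a jointly sparse signal. Vinas and Amini (2023) separate a step function from a nonparametric smooth function when the jumps are large relative to its modulus of continuity.

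We find the exact sparsity threshold for SF-FPCA when the factors have non-proportional covariance functions, and for arbitrary factors when $p\ge7(m-1)$. In the first case, sufficiency follows by combining source separation with unique decoding, and the factor $q$ disappears. The main work concerns $d\ge2$ factors with proportional covariance functions, whose loadings can be rotated. The direct counting argument then gives the constant $d+1$. We show that for $p\ge7(m-1)$ the true constant is $5/2$ when $d=2$ and $d$ when $d\ge3$. The proof rests on an inequality for two column-sparse matrices related by a rotation, together with matching counterexamples for every basis matrix. To our knowledge, these thresholds are new.

We then go beyond worst-case sparsity by adapting the dimension counts of the third line of work. The adaptation allows for the unknown rotation and for a basis matrix generated by $p$ spatial points. It covers almost all sparse matrices with up to $p-m-d$ nonzero entries per column. Under a nondegeneracy condition on the basis and locations, it also covers dense piecewise constant matrices, with no condition on the sizes of the pieces or the jumps.

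Section 2 sets out the model and the main theorem. Section 3 treats generic and piecewise constant loadings, Section 4 evaluates the bounds for the ADNI design, and Section 5 discusses what remains open. All proofs are given in Supplementary Materials A–E.

## 2 Model

For a matrix $A$, let $A_j$ be its $j$-th column, $A_J$ the submatrix with columns in $J$, and $\operatorname{col}(A)$ its column space. Let $\|\cdot\|_0$ count nonzero entries. The SF-FPCA model is

$$
X(t)=(B+M\eta)\,\Phi'(t)\,\zeta+u(t),\qquad t\in[0,1]. \tag{1}
$$

Here $X(t)\in\mathbb R^p$, $B$ is $p\times q$ and $\eta$ is $\tau\times q$. The known $p\times\tau$ matrix $M$ has rank $\tau$, and its $i$-th row contains the basis functions $M_1(\cdot),\dots,M_\tau(\cdot)$ evaluated at the location $z_i$ of ROI $i$. The factor processes $h(t)=\Phi'(t)\zeta$ have components

$$
h_j(t)=\sum_{k=1}^{K_j}\xi_{jk}\phi_{jk}(t),\qquad \operatorname{var}(\xi_{jk})=\rho_{jk},
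$$

and $\zeta$ stacks the scores $\xi_{jk}$. Write $C=B+M\eta$, $\lambda_j=\sum_k\rho_{jk}$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$. Let $\theta$ collect $q$, $B$, $\eta$, the $\phi_{jk}$ and the $\rho_{jk}$.

Two quantities govern identifiability. The first is the least integer $m$ such that any $m$ rows of $M$ have rank $\tau$. Equivalently,

$$
\delta:=\min_{\gamma\ne0}\|M\gamma\|_0=p-m+1. \tag{2}
$$

The second concerns the *shape* of factor $j$,

$$
R_j(t,t')=\lambda_j^{-1}\sum_k\rho_{jk}\phi_{jk}(t)\phi_{jk}(t').
$$

Factors with the same shape form a *class*, and the *multiplicity* $d(\theta)$ is the size of the largest class. Two factors share a class only if their eigenfunctions agree up to sign and their eigenvalues are proportional, so $d(\theta)=1$ is the typical case. We impose the following conditions.

**(C1)** The scores have mean zero and are uncorrelated. For each $j$, $\rho_{j1}>\dots>\rho_{jK_j}>0$, and the $\phi_{jk}$ are continuous and orthonormal.

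**(C2)** The error has mean zero and is uncorrelated with $\zeta$. Moreover, $\sup_tE\|u(t)\|^2<\infty$ and $\operatorname{cov}\{u(t),u(t')\}=0$ for $t\neq t'$.

**(C3)** $\operatorname{rank}(C)=q$.

**(C4)** $\|\eta_j\|_2=1$ for all $j$. If $j\ne k$ are in the same class, then $\eta_j'\eta_k=0$ and $\lambda_j\ne\lambda_k$.

Condition (C2) leaves $\operatorname{var}\{u(t)\}$ unrestricted across ROIs. Condition (C4) is weaker than requiring $\eta'\eta=I_q$ and distinct $\lambda_j$. Condition (C3) is implied by the assumptions of Wen et al. (2025). Indeed, under their sparsity bound, $Ca=0$ gives $\|M\eta a\|_0=\|Ba\|_0<\delta$, so $\eta a=0$ and $a=0$.

Their condition (I3) is written with weak inequalities, but ties must be excluded. If $\rho_{j1}=\rho_{j2}$, the corresponding eigenfunctions and scores can be rotated without changing $X$. If $B=0$, two factors with the same shape and the same $\lambda_j$ can also be rotated. We therefore read their theorem with strict inequalities and continuous eigenfunctions.

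Two parameters are *equivalent* if they give the same $\operatorname{cov}\{X(t),X(t')\}$ for all $t\ne t'$. In particular, parameters that generate the same signal $Ch(\cdot)$ are equivalent. We call $\theta$ *identifiable in* a set $\mathcal P$ if every equivalent member of $\mathcal P$ agrees with $\theta$ up to the order of the factors and the signs of the pairs $(B_j,\eta_j)$ and of the $\phi_{jk}$. The usual ordering and sign conventions remove these ambiguities. The scores are then determined too, because (C1)–(C3) give

$$
n^{-1}\sum_{l=1}^n\Phi(l/n)(C'C)^{-1}C'X(l/n)\longrightarrow\zeta\quad\text{in mean square}.
$$

The signal term is a Riemann sum, and the error term has variance $O(n^{-1})$.

Let $\mathcal S(s)$ be the set of parameters satisfying (C1)–(C4) and $\max_j\|B_j\|_0\le s$. The numbers $q$ and $K_j$ are not assumed known. Define

$$
\kappa_d=\max\{d,(d+3)/2\},
$$

so that $\kappa_1=2$, $\kappa_2=5/2$, and $\kappa_d=d$ for $d\ge3$.

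**Theorem 1.** *Let $s\ge1$ and $d\ge1$ be integers.*

*(a) Every $\theta\in\mathcal S(s)$ with $d(\theta)\le d$ is identifiable in $\mathcal S(s)$ if either*

$$
(d+1)s\le p-m,\qquad\text{or}\qquad\lfloor\kappa_ds\rfloor\le p-m\ \text{ and }\ p\ge7(m-1).
$$

*(b) Let $M$ be arbitrary and suppose $\lfloor\kappa_ds\rfloor>p-m$. For every $q$ with $d\le q\le\tau$, the set $\mathcal S(s)$ contains two equivalent parameters with $q$ factors and multiplicity at most $d$ that do not agree up to order and signs.*

*(c) For every $d\ge2$ and $s\ge1$, there is a matrix $M$ with $(d+1)s=p-m+1$ for which such a pair exists with $q=d$.*

*The pairs in (b) and (c) generate the same signal, and each member satisfies $\eta'\eta=I_q$ and has distinct $\lambda_1,\dots,\lambda_q$.*

Thus $2s\le p-m$ is the exact condition for $d=1$ and every $M$. The condition $\lfloor\kappa_ds\rfloor\le p-m$ is exact for $2\le d\le\tau$ and every $M$ with $p\ge7(m-1)$. Part (c) shows that some restriction on $p$ is needed for the latter statement.

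Taking $d=q$ places no restriction on the shapes. Since $q+1\le2q$, part (a) contains the theorem of Wen et al. (2025). If $3\le q\le\tau$ and $p\ge7(m-1)$, their bound $\lfloor(p-m)/(2q)\rfloor$ can be replaced by $\lfloor(p-m)/q\rfloor$, and by nothing larger.

## 3 Identifiability Beyond Worst-Case Sparsity

### 3.1 Generic sparse loadings

The counterexamples in Theorem 1(b) align $B$ with a vector in $\operatorname{col}(M)$. Excluding a null set permits much denser loadings.

**Theorem 2.** *(a) Suppose $s\le p-m-d$, and fix sets $S_1,\dots,S_q$ of at most $s$ ROIs each. Among matrices whose $j$-th column is supported in $S_j$ for every $j$, there is a Lebesgue null set with the following property. Every $\theta\in\mathcal S(s)$ with $d(\theta)\le d$ whose $B$ has these supports and avoids the null set is identifiable in $\mathcal S(s)$.*

*(b) Suppose $s\ge p-m\ge1$. There is a set $S_1$ of $p-m$ ROIs such that, for every $\eta$ and almost every $B_1$ supported in $S_1$, no corresponding $\theta\in\mathcal S(s)$ with $d(\theta)=1$ is identifiable in $\mathcal S(s)$.*

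For $d=1$, the generic threshold is therefore exactly $p-m-1$. The competing parameter in part (a) ranges over all of $\mathcal S(s)$ and need not be generic.

### 3.2 Piecewise constant loadings

We now replace sparsity by piecewise constancy. When the basis contains the constant function, a constant can be moved between the two parts of the loadings. We fix this choice by taking ROI 1 as the reference. Let $\mathcal G(G)$ be the set of parameters satisfying (C1)–(C4) for which $B$ has first row zero and at most $G$ distinct rows. The pieces and their number are unknown.

**(C5)** $M_1(\cdot)\equiv1$, the locations $z_1,\dots,z_p$ are independent, and

$$
P\Big\{\sum_{k=2}^\tau\gamma_kM_k(z_i)=c\Big\}=0
$$

for all $i$, all $c$ and all $(\gamma_2,\dots,\gamma_\tau)\ne0$.

If the locations are independent with densities, (C5) holds for any linearly independent real-analytic basis on $[0,1]^3$ that starts with the constant. Polynomial and trigonometric bases are examples. For such bases, the next theorem holds for Lebesgue-almost every configuration of locations.

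**Theorem 3.** *Assume (C5), $2\le\tau\le p$ and $2\le G<p$. With probability one, $m=\tau$ and the following statements hold.*

*(a) Let $1\le r\le G-1$. If*

$$
p\ge\tau+2G-1-r, \tag{3}
$$

*then every $\theta\in\mathcal G(G)$ with $\max\{\operatorname{rank}(B),1\}\ge r$ is identifiable in $\mathcal G(G)$. If (3) fails, then for every $q$ with $r\le q\le\tau$, some $\theta\in\mathcal G(G)$ with $q$ factors, $\operatorname{rank}(B)=r$, $d(\theta)=1$ and $\eta'\eta=I_q$ is not identifiable. In particular, all of $\mathcal G(G)$ is identifiable if and only if $p\ge\tau+2G-2$.*

*(b) Fix $q$ and a partition of the ROIs into $G$ pieces. Consider matrices $B$ that are constant on these pieces and have first row zero. If $p\ge\tau+G$, then for almost every such $B$, every corresponding $\theta\in\mathcal G(G)$ is identifiable in $\mathcal G(G)$. If $p<\tau+G$, then for every $\eta$ and almost every such $B$, no corresponding $\theta\in\mathcal G(G)$ with $d(\theta)=1$ is identifiable.*

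The positive statements place no restriction on the multiplicity. As $r$ increases from $1$ to $G-1$, the uniform threshold (3) decreases to the generic threshold in part (b).

## 4 Implications for the ADNI Design

The ADNI analysis of Wen et al. (2025) has $p=95$ and $q=3$. Since $m\ge3$ there, their condition allows at most 15 nonzero entries per column, and hence at most 45 nonzero rows. Their fit has eight pieces, the largest containing 34 ROIs. At most one piece can have a zero row, so the fitted $B$ has at least 61 nonzero rows and lies outside their theorem.

Theorem 3(a) identifies every eight-piece structure on 95 ROIs as long as $2\le\tau\le81$, under (C5) and the reference convention. We have not checked the particular basis and coordinates used in that analysis. Table 1 illustrates the bounds for a quadratic basis in three coordinates, with locations in general position.

**Table 1:** Largest guaranteed sparsity $s$ for $p=95$, $q=3$ and $m=\tau=10$. Starred entries cannot be increased.

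| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Wen et al. (2025) | 14 | 14 | 14 |
| Theorem 1, every $B$ | 42* | 34* | 28* |
| Theorem 2, almost every $B$ | 84* | 83 | 82 |

In the same setting, Theorem 3 allows up to 43 pieces for every $B$, and up to 85 pieces for almost every $B$.

## 5 Discussion

The cost of sparse loadings in SF-FPCA is set by the number of factors that share a covariance shape. The total number of factors plays no further role. Under (C5), a bound on the number of pieces can replace sparsity altogether.

Several questions remain. When $d\ge2$ and $p<7(m-1)$, Theorem 1 places the constant for a given $M$ between $\kappa_d$ and $d+1$, but does not determine it. Theorem 2 leaves a gap of $d-1$ entries per column. Condition (C5) excludes locally supported bases such as B-splines with interior knots, to which only Theorems 1 and 2 apply. Finally, these are population results, and they give no guarantee for a particular fitting algorithm.

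## Supplementary Material A: Reduction to Rotations Within Classes

The first lemma is the classical source separation argument, with repeated shapes allowed. We write $\Lambda_J$ for the diagonal block of $\Lambda$ indexed by $J$.

**Lemma 1.** *Let $\theta$ and $\tilde\theta$ be equivalent and satisfy (C1)–(C3). Then $\tilde q=q$. After reordering the factors of $\tilde\theta$, we have $\tilde R_j=R_j$ for all $j$, and each class $J$ has an orthogonal matrix $O_J$ with*

$$
\tilde C_J\tilde\Lambda_J^{1/2}=C_J\Lambda_J^{1/2}O_J. \tag{4}
$$

*Conversely, if the shapes agree and (4) holds for every class, the two parameters can generate the same signal.*

*Proof.* Put $L=C\Lambda^{1/2}$ and $R=\operatorname{diag}(R_1,\dots,R_q)$. Equivalence gives $LR(t,t')L'=\tilde L\tilde R(t,t')\tilde L'$ for $t\ne t'$, and by continuity also for $t=t'$. Since $\int R_j(t,t)\,dt=1$, integration along the diagonal gives $LL'=\tilde L\tilde L'$. By (C3), $\tilde q=q$ and $\tilde L=LO$ for an orthogonal $O$.

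It follows that $RO=O\tilde R$, that is, $O_{jk}(R_j-\tilde R_k)=0$ for all $j,k$. So $O$ is block diagonal when its rows and columns are grouped by shape. The blocks are square because $O$ is invertible, which proves (4).

For the converse, the factors in a class share their eigenfunctions after sign changes, and $\rho_{jk}=\lambda_jr_k$ with $r_k$ common to the class. Set $\tilde h_J=\tilde\Lambda_J^{1/2}O_J'\Lambda_J^{-1/2}h_J$. Its scores are uncorrelated with variances $\tilde\lambda_jr_k$, and $\tilde C_J\tilde h_J=C_Jh_J$. ∎

Let $A$ be the block diagonal matrix with blocks $A^{(J)}=\Lambda_J^{1/2}O_J\tilde\Lambda_J^{-1/2}$. Then $\tilde C=CA$, so

$$
\tilde B-BA=M(\eta A-\tilde\eta). \tag{5}
$$

**Lemma 2.** *If, in addition, both parameters satisfy (C4) and $\tilde B=BA$, then they agree up to order and signs.*

*Proof.* By (5), $\tilde\eta_J=\eta_JA^{(J)}$. Both $\eta_J$ and $\tilde\eta_J$ have orthonormal columns, so $A^{(J)}$ is orthogonal. Also $A^{(J)}\tilde\Lambda_JA^{(J)\prime}=\Lambda_J$, and $\Lambda_J$ has distinct diagonal entries. Hence $A^{(J)}$ is a signed permutation matrix.

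After the corresponding reordering and sign changes, $\tilde B=B$, $\tilde\eta=\eta$ and $\tilde\lambda_j\tilde R_j=\lambda_jR_j$. The positive eigenvalues of these kernels are simple by (C1). They determine the $\rho_{jk}$, and the $\phi_{jk}$ up to sign. ∎

## Supplementary Material B: Proof of Theorem 1(a)

**Proposition 1.** *Let $P$ and $\tilde P$ be $p\times d$ matrices with at most $s$ nonzero entries per column, and let $O$ be a $d\times d$ orthogonal matrix. Suppose that $V=\tilde P-PO\ne0$ and that every nonzero vector in $\operatorname{col}(V)$ has at least $\delta$ nonzero entries. Then:*

*(i) $\delta\le(d+1)s$.*

*(ii) If $\operatorname{rank}(V)<d$, then $\delta\le\kappa_ds$.*

*(iii) If $\operatorname{rank}(V)=d\ge2$ and $\delta>\kappa_ds$, then $p<7(p-\delta)$.*

*Proof.* Let $e_1,\dots,e_d$ be the standard basis and $o_1,\dots,o_d$ the rows of $O$. Row $i$ of $V$ is

$$
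x_i=\sum_k\tilde P_{ik}e_k-\sum_jP_{ij}o_j.
$$

Say that row $i$ *uses* $e_k$ if $\tilde P_{ik}\ne0$, and uses $o_j$ if $P_{ij}\ne0$. Each of these $2d$ labels is used by at most $s$ rows. This description is symmetric in the two orthonormal bases.

Let $n_e$ be the number of rows that use at least one $e_k$, and define $n_o$ likewise. Let $W$ be the span of the rows. The hypothesis on $\operatorname{col}(V)$ says that

$$
\#\{i:\langle x_i,a\rangle\ne0\}\ge\delta\qquad\text{whenever }a\not\perp W. \tag{6}
$$

*(i)* Choose $e_k\not\perp W$. A row with $\langle x_i,e_k\rangle\ne0$ uses $e_k$ or some $o_j$. Therefore

$$
\delta\le s+n_o\le(d+1)s. \tag{7}
$$

*(ii)* We may assume $\delta>ds$ and, by symmetry, $n_o\le n_e$.

We first show that $W$ is spanned by some of the $e_k$. Let $e_k\not\perp W$. By (6), at least $\delta-n_o$ rows use $e_k$ and no $o_j$. The number of rows that use two or more of $e_1,\dots,e_d$ is at most

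$$
ds-n_e\le ds-n_o<\delta-n_o.
$$

So some row uses only $e_k$, and $e_k\in W$. Thus each $e_k$ either lies in $W$ or is orthogonal to it. Since $0<\dim W<d$, we can fix $e_k\in W$ and $e_l\perp W$.

Next, $\langle e_k,o_j\rangle\ne0$ for every $j$. Otherwise, every row with $\langle x_i,e_k\rangle\ne0$ would use one of at most $d$ labels, and (6) would give $\delta\le ds$. In particular, no $o_j$ is orthogonal to $W$. The same argument with the bases interchanged then shows that $\langle o_j,e_l\rangle\ne0$ for every $j$.

Every row satisfies $\langle x_i,e_l\rangle=0$. Hence a row that uses exactly one $o_j$ must also use $e_l$, and there are at most $s$ such rows. The other rows counted in $n_o$ use at least two of the $o_j$, so $2n_o-s\le ds$. The first inequality in (7) now gives $\delta\le(d+3)s/2$.

*(iii)* Put $\mu=p-\delta$. Now $W=\mathbb R^d$, so by (6) every proper subspace contains at most $\mu$ rows. Select $d-1$ of the $2d$ labels uniformly at random. Their span is a proper subspace and contains every row whose labels are all selected.

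Let $\pi_c$ be the probability that $c$ given labels are all selected. Then

$$
\pi_1=\frac{d-1}{2d},\qquad\pi_2=\frac{(d-1)(d-2)}{2d(2d-1)},\qquad b:=\pi_1-\pi_2=\frac{d^2-1}{2d(2d-1)}.
$$

The sequence $\pi_0,\dots,\pi_{2d}$ is convex, because $\pi_c-2\pi_{c+1}+\pi_{c+2}$ is the probability that $c$ given labels are selected and two further given labels are not. Hence $\pi_c\ge\pi_2+(2-c)b$.

Let $c_i$ be the number of labels used by row $i$, so that $\sum_ic_i\le2ds$. Taking expectations gives

$$
\mu\ge\sum_i\pi_{c_i}\ge p\pi_2+2b(p-ds). \tag{8}
$$

For $d=2$, (8) reads $\mu\ge(p-2s)/2$. Together with $s<2(p-\mu)/5$, this gives $p<6\mu$. For $d\ge3$, we have $p-ds>\mu$, so (8) gives $(1-2b)\mu>p\pi_2$. Therefore

$$
p<\frac{2(d^2-d+1)}{(d-1)(d-2)}\,\mu\le7\mu,
$$

where the last step uses $(d-3)(5d-4)\ge0$. ∎

*Proof of Theorem 1(a).* Let $\tilde\theta\in\mathcal S(s)$ be equivalent to $\theta$, and fix a class $J$, so $|J|\le d$. Put

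$$
P=B_J\Lambda_J^{1/2},\qquad\tilde P=\tilde B_J\tilde\Lambda_J^{1/2},\qquad V=\tilde P-PO_J.
$$

By (4), $\operatorname{col}(V)\subseteq\operatorname{col}(M)$. If $V\ne0$, Proposition 1 applies with $|J|$ in place of $d$ and $\delta=p-m+1$.

Under the first condition of the theorem, this contradicts (i). Under the second, $\delta>\kappa_ds\ge\kappa_{|J|}s$. Then (i) excludes $|J|=1$, (ii) forces $\operatorname{rank}(V)=|J|$, and (iii) gives $p<7(m-1)$, again a contradiction.

So $V=0$ for every class. This means $\tilde B=BA$, and Lemma 2 applies. ∎

## Supplementary Material C: Proof of Theorem 1(b) and (c)

*Proof of (b).* Let $v=M\gamma$ have support $T$ with $|T|=\delta$. By minimality of $\delta$, every vector in $\operatorname{col}(M)$ supported in $T$ is a multiple of $v$. Let $n\le d$ be the least positive integer with $\kappa_ns\ge\delta$.

We will construct an $n\times n$ orthogonal matrix $O$, vectors $w,g\in\mathbb R^n$ with $g\ne0$, and matrices $P,\tilde P,N,\tilde N$ such that

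$$
\tilde P=PO+vw',\qquad\tilde N=NO-gw'. \tag{9}
$$

The $p\times n$ matrices $P$ and $\tilde P$ will vanish outside the rows in $T$ and have at most $s$ nonzero entries per column. Each of the $n\times n$ matrices $N$ and $\tilde N$ will have orthogonal columns with distinct nonzero lengths. In every case $g$ is chosen independently of $v$. We may therefore rescale $\gamma$ and choose a $\tau\times n$ matrix $Q$ with orthonormal columns such that $\gamma=Qg$. Then (9) gives

$$
\tilde P+MQ\tilde N=(P+MQN)O. \tag{10}
$$

Give these $n$ factors a common shape, and set

$$
\Lambda=N'N,\qquad B=P\Lambda^{-1/2},\qquad\eta=QN\Lambda^{-1/2}.
$$

Define $\tilde\Lambda,\tilde B,\tilde\eta$ in the same way. Append the same $q-n$ further factors to both parameters. They have new and distinct shapes and total variances, zero columns in $B$, and orthonormal columns $Q_\perp$ in $\eta$ with $Q'Q_\perp=0$. Both parameters satisfy $\eta'\eta=I_q$, and by (10) and Lemma 1 they generate the same signal.

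To check (C3), suppose $(P+MQN)a+MQ_\perp a^*=0$. Then $Pa\in\operatorname{col}(M)$, so $Pa=cv$ for a scalar $c$. It follows that $a^*=0$ and $Na=-cg$. Thus (C3) holds for both parameters provided that

$$
Pa=cv\ \text{ and }\ Na=-cg\quad\Longrightarrow\quad a=0. \tag{11}
$$

*Case $n=1$.* Here $\delta\le2s$. Split $T$ into sets $T_1\ne\emptyset$ and $T_2$ of size at most $s$. Let $\tilde P$ equal $v$ on $T_1$, and let $P$ equal $-v$ on $T_2$, with zeros elsewhere. Take $O=w=N=1$, $g=-1$ and $\tilde N=2$.

Then (9) holds. Since $P$ vanishes on $T_1$, the equation $Pa=cv$ forces $c=0$, and (11) follows. The total variances are $1$ and $4$, so the parameters differ.

*Case $n=2$.* Here $2s<\delta\le\lfloor5s/2\rfloor$. Take $w=(1,0)'$, $g=(-3/\sqrt2,0)'$ and

$$
O=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad N=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad\tilde N=\frac1{\sqrt2}\begin{pmatrix}4&1\\2&-2\end{pmatrix}.
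$$

Split $T$ into four sets and define the rows as follows.

| Set | Size | Row $i$ of $P$ | Row $i$ of $\tilde P$ |
|---|---|---|---|
| $T_1$ | $s$ | $(0,0)$ | $v_i(1,0)$ |
| $T_2$ | $\le\lceil s/2\rceil$ | $-v_i(1,1)/\sqrt2$ | $(0,0)$ |
| $T_3$ | $\le\lfloor s/2\rfloor$ | $-v_i(\sqrt2,0)$ | $v_i(0,-1)$ |
| $T_4$ | $\le\lfloor s/2\rfloor$ | $-v_i(0,\sqrt2)$ | $v_i(0,1)$ |

The permitted sizes sum to $\lfloor5s/2\rfloor$, and every column has at most $s$ nonzero entries. Direct multiplication gives (9). Again $P$ vanishes on $T_1$, which gives (11). The total variances are $\{1,4\}$ and $\{10,5/2\}$, so the parameters differ.

*Case $n\ge3$.* Here $(n-1)s<\delta\le ns$, so $T$ splits into $n$ nonempty sets $T_1,\dots,T_n$ of size at most $s$. Take $w=n^{-1/2}\mathbf 1$ and $O=I-2ww'$. Let $\tilde P=P$, with column $j$ equal to $\sqrt n\,v/2$ on $T_j$ and zero elsewhere. Then $Pw=v/2$, which gives the first identity in (9).

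Let $N=\operatorname{diag}(1,\dots,n)$ and $x=N^{-1}w$, and put

$$
H=I-\frac{2xx'}{\|x\|^2},\qquad\tilde N=HN,\qquad g=\frac{2x}{\|x\|^2}-2Nw.
$$

The second identity in (9) follows from $x'N=w'$. Also $g\ne0$, because $w$ is not an eigenvector of $N^2$.

If $Pa=cv$, then $a=2cw$, and so $Na+cg=2cx/\|x\|^2$. This proves (11). Finally, $\tilde\Lambda=\Lambda$ has distinct entries, which fixes the order of the factors. The first $n$ columns of $\eta$ and $\tilde\eta$ are $Q$ and $QH$. Since $H$ is not diagonal, the parameters differ. ∎

*Proof of (c).* Choose $O\in SO(d)$ with all square minors nonzero. Such a matrix exists because each minor is an analytic function on the connected manifold $SO(d)$ and is nonzero at some signed permutation matrix. Let $p=2ds$ and

$$
\tilde P=\begin{pmatrix}I_d\otimes\mathbf 1_s\\0\end{pmatrix},\qquad P=\begin{pmatrix}0\\I_d\otimes\mathbf 1_s\end{pmatrix},\qquad V=\tilde P-PO.
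$$

The rows of $V$ are the vectors $e_k$ and $-o_j$, each repeated $s$ times. Any $d$ of these $2d$ vectors are linearly independent, so $\min_{a\ne0}\|Va\|_0=(d+1)s$.

Put $N=\operatorname{diag}(1,\dots,d)$ and $M=V\{N(O-2I)\}^{-1}$. Then $\delta=(d+1)s$, and

$$
\tilde P+2MN=(P+MN)O.
$$

Give all factors a common shape, and take $\eta=\tilde\eta=I_d$, $\Lambda=N^2$, $\tilde\Lambda=4N^2$, $B=PN^{-1}$ and $\tilde B=\tilde PN^{-1}/2$.

If $(P+MN)a=0$, then $Pa\in\operatorname{col}(M)$ and $\|Pa\|_0\le ds<\delta$. Hence $a=0$, and (C3) holds. By Lemma 1, the two parameters generate the same signal. Their total variances differ. ∎

## Supplementary Material D: Proof of Theorem 2

*Proof of (a).* Each column of $A$ in (5) has at most $d$ nonzero entries. By Lemma 2, it suffices to prove that, for $B$ outside a null set,

$$
1\le\|a\|_0\le d,\quad\|y\|_0\le s,\quad Ba-y\in\operatorname{col}(M)\quad\Longrightarrow\quad Ba=y. \tag{12}
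$$

Fix the support $J$ of $a$ and a set $S$ of size $s$ containing the support of $y$. There are finitely many choices. Let $T=\bigcup_{j\in J}S_j$. If $|T\cup S|\le p-m$, then (12) follows from (2) for every $B$.

Otherwise, $|T\setminus S|>p-m-s\ge d$, and we choose $D\subseteq T\setminus S$ with $|D|=d$. Let $E$ be the sum of $\operatorname{col}(M)$ and the coordinate subspace on $S$. Since $|D\cup S|\le p-m$, (2) shows that the coordinate vectors indexed by $D$ are linearly independent modulo $E$. Hence there are linear functionals $f_i$, $i\in D$, that vanish on $E$ and take the value $1_{\{i=i'\}}$ on the coordinate vector $i'\in D$.

For each $i\in D$, choose $j(i)\in J$ with $i\in S_{j(i)}$. The condition $Ba\in E$ implies the $d$ equations $f_i(Ba)=0$. Among the $d$ selected entries $B_{i',j(i')}$, equation $i$ involves only $B_{i,j(i)}$, and its coefficient is $a_{j(i)}\ne0$. The selected entries are therefore smooth functions of the remaining entries of $B$ and of $|J|-1$ ratios of entries of $a$.

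Let $n_0=\sum_j|S_j|$. The matrices $B$ for which such an $a$ exists lie in a smooth image of an open subset of a space of dimension $n_0-d+|J|-1<n_0$. This image is a null set, which proves (12). ∎

*Proof of (b).* Let $v=M\gamma$ have support $T$ of size $\delta\ge2$. Fix distinct $i_0,i\in T$, and put $S_1=T\setminus\{i_0\}$. With $c=B_{i1}/v_i$,

$$
C_1=(B_1-cv)+M(\eta_1+c\gamma).
$$

For almost every $B_1$, both $c$ and $\alpha=\|\eta_1+c\gamma\|_2$ are nonzero. Replace $(B_1,\eta_1,\lambda_1)$ by

$$
\big((B_1-cv)/\alpha,\ (\eta_1+c\gamma)/\alpha,\ \alpha^2\lambda_1\big),
$$

keeping the shapes fixed. The new column is supported in $T\setminus\{i\}$, so the new parameter belongs to $\mathcal S(s)$ and is equivalent to $\theta$. This column is nonzero at $i_0$, where $B_1$ vanishes. The distinct shapes fix the order of the factors, so the parameters differ. ∎

## Supplementary Material E: Proof of Theorem 3

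**Lemma 3.** *Under (C5), every fixed $k$-dimensional subspace $U\subseteq\mathbb R^p$ containing $\mathbf 1$ satisfies, almost surely,*

$$
\dim\{U+\operatorname{col}(M)\}=\min(p,k+\tau-1). \tag{13}
$$

*Proof.* After reordering coordinates, $U$ is the kernel of a matrix $H=(-F,\ I_{p-k})$. Write $M=(\mathbf 1,M^\circ)$. The left side of (13) equals $k+\operatorname{rank}(HM^\circ)$.

Conditionally on the first $k$ locations, the rows of $HM^\circ$ are independent translates of the last $p-k$ rows of $M^\circ$. By (C5), none of them puts positive probability on a proper subspace. Each successive row therefore increases the rank almost surely, until the rank reaches $\tau-1$. ∎

Applying the lemma to each set of $\tau$ ROIs, with $U=\operatorname{span}(\mathbf 1)$, gives $m=\tau$ almost surely. We work on the probability-one event on which this holds and (13) holds for the finitely many subspaces that contain $\mathbf 1$ and are spanned by 0–1 vectors.

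A *piece space* is the space of vectors that are constant on each piece of a given partition into $G$ pieces. For any subspace $U$, write $U_0=\{x\in U:x_1=0\}$.

Let $\theta,\tilde\theta\in\mathcal G(G)$ be equivalent, and put $B^*=\tilde BA^{-1}$. This matrix also has first row zero and at most $G$ distinct rows. Refining partitions if necessary, choose piece spaces $U$ and $\tilde U$ containing the columns of $B$ and $B^*$, respectively. By (5), the columns of $\Delta=B^*-B$ lie in

$$
\{\operatorname{col}(M)\cap(U+\tilde U)\}_0.
$$

By Lemma 2, identifiability follows once $\Delta=0$.

*Sufficiency in (a).* Let $k=\dim(U\cap\tilde U)\ge1$, so that $\dim(U+\tilde U)=2G-k$. By (13), the displayed space has dimension $\max(0,\tau+2G-k-1-p)$. If $\Delta\ne0$, then

$$
1\le\operatorname{rank}(\Delta)\le\tau+2G-k-1-p.
$$

The matrix $B$ maps $\ker\Delta$ into $(U\cap\tilde U)_0$, which has dimension $k-1$. Hence

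$$
\max\{\operatorname{rank}(B),1\}\le\operatorname{rank}(\Delta)+k-1\le\tau+2G-2-p.
$$

Under (3), the right side is at most $r-1$, a contradiction.

*Necessity in (a).* Suppose (3) fails, and let $k=\max(r,2G-p)$. Then $k\le G-1$ and $p\ge2G-k$.

We construct piece spaces with $\dim(U\cap\tilde U)=k$. Keep $k-1$ ROIs as singletons in both partitions. Number $2(G-k)+1$ further ROIs consecutively, and group them as $\{1,2\},\{3,4\},\dots$ in one partition and as $\{1\},\{2,3\},\dots$ in the other. In both partitions, put all remaining ROIs with the one numbered 1.

By (13),

$$
\dim[U\cap\{\tilde U+\operatorname{col}(M)\}]\ge\min(G,\ 2G+\tau-1-p)>k.
$$

The last inequality uses $k<G$, $\tau\ge2$ and the failure of (3). Thus some $x\in U\setminus\tilde U$ can be written as $x=\tilde x-M\gamma$ with $\tilde x\in\tilde U$. After subtracting constants and rescaling, we may assume $x\in U_0$, $\tilde x\in\tilde U_0$ and $\|\gamma\|_2=1$.

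Choose linearly independent $y_2,\dots,y_r\in(U\cap\tilde U)_0$. Choose pairwise distinct shapes and a matrix $\eta$ with orthonormal columns and $\eta_1=\gamma$. Set

$$
B=\varepsilon(x,y_2,\dots,y_r,0,\dots,0).
$$

Then $\operatorname{rank}(B)=r$, and (C3) holds for small $\varepsilon>0$ because $M\eta$ has rank $q$. Moreover,

$$
C_1=\varepsilon\tilde x+(1-\varepsilon)M\gamma.
$$

Replacing $B_1$ by $\varepsilon\tilde x/(1-\varepsilon)$ and $\lambda_1$ by $(1-\varepsilon)^2\lambda_1$ gives an equivalent, different member of $\mathcal G(G)$.

*Sufficiency in (b).* Let $U$ be the given piece space, and suppose $p\ge\tau+G$. If $\tilde U=U$, then (13) gives $\operatorname{col}(M)\cap U=\operatorname{span}(\mathbf 1)$, so $\Delta=0$.

If $\tilde U\ne U$, the indicator $z$ of some piece of $U$ is not in $\tilde U$. Applying (13) to $\tilde U$ and to $\tilde U+\operatorname{span}(z)$ shows that $z\notin\tilde U+\operatorname{col}(M)$. Hence $U_0\cap\{\tilde U+\operatorname{col}(M)\}$ is a proper subspace of $U_0$, and it contains $B_1=B_1^*-\Delta_1$. There are finitely many piece spaces $\tilde U$, so this case is impossible for almost every $B$.

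*Necessity in (b).* Suppose $p<\tau+G$. Since $2\le G<p$, there is a piece space $\tilde U\ne U$. By (13), $\tilde U_0+\operatorname{col}(M)=\mathbb R^p$. So we can write $C=B^\dagger+M\eta^\dagger$ with the columns of $B^\dagger$ in $\tilde U_0$.

Because $U_0\not\subseteq\tilde U$, almost every $B$ satisfies $B_j\notin\tilde U$ and $C_j\notin\tilde U$ for all $j$. The second property gives $\eta_j^\dagger\ne0$. Divide $(B_j^\dagger,\eta_j^\dagger)$ by $\|\eta_j^\dagger\|_2$, and multiply $\lambda_j$ by $\|\eta_j^\dagger\|_2^2$.

When $d(\theta)=1$, the result satisfies (C4) and is an equivalent member of $\mathcal G(G)$. The columns of its non-smooth part lie in $\tilde U$, whereas those of $B$ do not. Hence $\theta$ is not identifiable. ∎
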